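# The price of a covariate in significant pattern mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significant pattern mining corrects for multiple testing by a factor $N$ that accounts only for testable patterns. Conditioning on a covariate with $K$ states is known to cost $O(K\log K)$ per visited pattern, but this leaves the cost of the whole search open. We determine that cost for itemsets and the Cochran–Mantel–Haenszel test, assuming that each stratum has at least a logarithmic number of cases and of controls. Up to polynomial factors in the database size $|\mathcal D|$, a binary covariate raises the runtime from $N$ to $N^{1+\ln 4}\approx N^{2.386}$. This exponent is optimal under the Strong Exponential Time Hypothesis. For general $K$, time $N^{O(1)}|\mathcal D|^{O(\min(K,\log 2N))}$ suffices, and both terms of the minimum are optimal under the Exponential Time Hypothesis. Without the assumption on the strata, deciding whether $N>1$ is NP-hard already for $K=2$.

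## 1 Introduction

*Frequent itemset mining* looks for the sets of items that occur in many transactions of a database. The answer can be exponentially long, but each itemset in it takes only polynomial time to find.

*Significant pattern mining* looks instead for itemsets that are associated with a class label. Following Tarone [1], it corrects only for the *testable* patterns, those whose frequency allows a small enough $p$-value. Terada et al. [2] and Minato et al. [3] computed the resulting correction factor by frequent itemset mining, which ties the work to the number of tests that are corrected for.

Llinares-López et al. [4] extended this approach to data divided into $K$ strata, using the Cochran–Mantel–Haenszel (CMH) test [5]. They observed that testability is then no longer monotone in the frequencies. Their algorithm `FastCMH`, like its successor `FACS` [6], prunes with a monotone envelope that takes $O(K\log K)$ time to evaluate. This bounds the work per visited pattern. It does not bound the number of untestable patterns that are visited.

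Earlier hardness results leave the matter open. Counting frequent itemsets is #P-hard [7], and finding the most discriminative itemset is NP-hard [8]. Both hold without a covariate, where the work can still be made proportional to the correction factor. To our knowledge, no upper or lower bounds in terms of that factor are known for stratified data.

*In this article we ask how much a covariate adds to the total cost of finding the testable patterns.*

After fixing notation (Section 2), we give a pruning rule that discards a branch exactly when it holds no testable pattern (Section 3). The rule is affordable because an untestable pattern is almost constant within every stratum. We then show that its runtime cannot be substantially improved (Section 4).

## 2 Testable patterns in stratified data

### 2.1 The minimum attainable $p$-value

A database $\mathcal D$ consists of $n$ transactions over $m$ items and has size $|\mathcal D|=nm$. Stratum $i$ has $n^i$ transactions, of which $n_1^i\ge1$ are cases and $n_0^i\ge1$ are controls. Its class ratio is $\gamma^i=n_1^i/n^i$. The database is *balanced* if every $\gamma^i$ equals $1/2$.

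A *pattern* is any set $S$ of items. Let $x^i$ be the number of transactions of stratum $i$ that contain $S$, and put

$$y^i=\min(x^i,n^i-x^i),\qquad Y(S)=\sum_i y^i .$$

The number of cases among these $x^i$ transactions lies between $a^i_{\min}=\max(0,x^i-n_0^i)$ and $a^i_{\max}=\min(x^i,n_1^i)$. By [4, Proposition 1], the largest attainable CMH statistic is

$$T^{\max}(S)=\frac{\max(U_+,U_-)^2}{V},$$

where

$$U_+=\sum_i(a^i_{\max}-\gamma^ix^i),\quad U_-=\sum_i(\gamma^ix^i-a^i_{\min}),\quad V=\sum_i\gamma^i(1-\gamma^i)x^i\Big(1-\frac{x^i}{n^i}\Big).$$

We set $T^{\max}=0$ when $V=0$. The minimum attainable $p$-value is the $\chi^2_1$ tail at $T^{\max}$.

### 2.2 The correction factor

Fix a level $\alpha\in(0,1/2)$, and let $\tau_k$ be the upper $\alpha/k$ quantile of $\chi^2_1$. As in any implementation, we take $\tau_k$ to be a rational approximation. We assume it is computable in polynomial time, nondecreasing in $k$ and accurate to $0.01$. The Gaussian tail bound gives

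$$\tau_k\le 2\ln(k/\alpha)+0.01. \tag{1}$$

A pattern is *testable at $\tau$* if $T^{\max}\ge\tau$. Tarone's correction factor is

$$N=\min\{k\ge1:\ \text{at most } k \text{ patterns are testable at } \tau_k\}.$$

The condition in braces holds exactly for $k\ge N$, and $N\le2^m$. The *mining problem* is to compute $N$ and list the patterns testable at $\tau_N$. One pass through this list then yields the significant patterns.

We call a stratum *well populated* if it has at least $2\tau_{2N}$ cases and at least $2\tau_{2N}$ controls. A database is well populated if all its strata are. For $\alpha=0.05$ and $N\le10^{10}$, 100 cases and 100 controls suffice.

### 2.3 Pruning with the envelope

`FastCMH` discards the supersets of $S$ if no frequency vector below $(x^1,\dots,x^K)$ is testable. The vectors it considers need not belong to any pattern, so the rule gives no guarantee in terms of $N$.

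For example, take two strata of size 100, with 20 and 80 cases. Let one transaction in each stratum contain all items, and let the others be empty. Every nonempty pattern has $T^{\max}\approx3.16$, whereas the vector $(1,0)$ gives $4.04$. At $\alpha=0.05$ we have $\tau_1\approx3.84$. Thus $N=1$ and nothing is testable, yet the rule discards none of the $2^m$ patterns.

## 3 Output-sensitive computation of $N$: LookaheadCMH

### 3.1 The algorithm

**Enumeration.** We use backtracking with an extension test [9]. Given disjoint sets of items $S$ and $R$, the test decides whether some $S^*$ with $S\subseteq S^*\subseteq S\cup R$ is testable at $\tau$.

We include or exclude the items one at a time, and enter a branch only if the test succeeds. Every node entered leads to a testable pattern. Hence $O(km)$ tests either find $k+1$ patterns testable at $\tau_k$, or list them all. Doubling $k$ and then bisecting determines $N$ from $O(m)$ values $k<2N$. So the mining problem needs $O(Nm^2)$ extension tests, each with $\tau\le\tau_{2N}$.

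**Testability.** The test relies on two propositions. These and all later results are proved in the Appendix.

**Proposition 1.** *Every pattern satisfies $T^{\max}\ge\sum_i\min(y^i,n_1^i,n_0^i)$.*

Fix $0<\tau\le\tau_{2N}$ and put $\ell=\lceil\tau\rceil-1$. A pattern is *sparse* in stratum $i$ if $x^i\le\ell$, and *dense* there if $n^i-x^i\le\ell$. If it is one or the other in every stratum, we call this list of alternatives its *type*.

**Proposition 2.** *In a well populated database:*

*(a) Every untestable pattern has $Y\le\ell$, and has a unique type.*

*(b) If $P$ and $P'$ are dense in stratum $i$ and $P\cup P'$ is untestable, then $P\cup P'$ is dense in stratum $i$.*

*(c) Among the patterns of one type, $T^{\max}$ depends only on $y=(y^1,\dots,y^K)$. Such a pattern is untestable if its vector $y$ is a convex combination of the vectors of untestable patterns of that type.*

*(d) If $K=1$, or if all $\gamma^i$ lie in $[2/5,3/5]$, then within each type $T^{\max}$ is nondecreasing in every $y^i$.*

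**Search space pruning.** In Algorithm 1, `inspect`$(P)$ ends the whole procedure with the answer True if $P$ is testable.

**Algorithm 1: the extension test for $(S,R,\tau)$**

```
 1  for each W = S ∪ (at most K items of R): inspect(W)
 2  for each such W:
 3      A ← transactions containing W in the strata where W is sparse
 4      B ← all transactions of the strata where W is dense
 5      R_W ← items e of R such that S ∪ {e} is dense wherever W is dense
 6      for each A' ⊆ A:
 7          Z ← W
 8          for each e in R_W that lies in all transactions of A':
 9              Z ← Z ∪ {e}; inspect(Z)
10          C ← transactions of B that do not contain Z
11          for each C' ⊆ C:
12              inspect(W ∪ {e in Z : e lies in all transactions of B \ C'})
13  return False
```

We use the first of the following shortcuts that applies, if any does.

- If $K=1$, take only $A'=\emptyset$ and omit lines 10–12.
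- If all $\gamma^i$ lie in $[2/5,3/5]$, omit lines 10–12.
- If $K=2$, run lines 10–12 only for $A'=\emptyset$.

We call the enumeration with this test `LookaheadCMH`.

**Theorem 1.** *On well populated databases, `LookaheadCMH` solves the mining problem in time $O(N^c)\,|\mathcal D|^{K+O(1)}$, where*

$$c=\begin{cases}1&\text{if }K=1,\\ 1+\ln4&\text{if }K=2,\text{ or if all }\gamma^i\in[2/5,3/5],\\ 1+\ln9&\text{in general.}\end{cases}$$

The constant $\ln4$ comes from the $2^\ell$ subsets in line 6, since $\ell\approx2\ln N$.

### 3.2 Many strata

For large $K$ we use a different extension test. It also covers small strata, such as matched pairs.

**Theorem 2.** *Fix $\rho\in(0,1/2]$. If each stratum is well populated or has $\gamma^i\in[\rho,1-\rho]$, then the mining problem can be solved in time $|\mathcal D|^{O(\log 2N)}$, whatever the value of $K$.*

Running both algorithms side by side on a well populated database takes time $N^{O(1)}|\mathcal D|^{O(\min(K,\log2N))}$.

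## 4 Lower bounds

The Exponential Time Hypothesis (ETH) says that for some $\varepsilon>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\varepsilon v})$. Its strong form (SETH) says that for no $\varepsilon>0$ can $d$-SAT be solved in time $O(2^{(1-\varepsilon)v})$ for every $d$ [10]. The bounds below apply even to algorithms that output only the number $N$.

**The exponent of $N$.** One binary covariate already forces the exponent $1+\ln4$.

**Theorem 3.** *Assume SETH, and fix $K\ge2$ and $\varepsilon>0$. No algorithm computes $N$ in time $N^{1+\ln4-\varepsilon}|\mathcal D|^{O(1)}$ on balanced, well populated databases with $K$ strata.*

So the difficulty does not come from the unequal class ratios behind [4, Proposition 2]. It comes from patterns that are rare in one stratum and nearly universal in another. Adding an item then lowers one $y^i$ and raises the other. The proof stores about $2\ln N$ Boolean variables in this trade-off. It stores about $\log_2N$ more in the choice of a few further transactions.

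**The number of strata.** The envelope takes near-linear time in $K$, but the whole search cannot be polynomial in $K$.

**Theorem 4.** *Restrict to balanced, well populated databases, and let $f$ be any computable function.*

*(a) Under ETH, $N$ cannot be computed in time $f(K,N)|\mathcal D|^{o(K)}$.*

*(b) Under ETH, $N$ cannot be computed in time $f(N)|\mathcal D|^{o(\log N)}$.*

*(c) Unless $\mathrm{FPT}=\mathrm{W}[1]$, for no constant $\lambda$ can a number in $[N,N^\lambda]$ be computed in time $f(N)|\mathcal D|^{O(1)}$.*

By (c), accepting a correction factor that is polynomially too large does not remove the difficulty.

**Poorly populated strata.** Theorems 1 and 2 need some condition on the strata.

**Theorem 5.** *For $\alpha=0.05$ and $K=2$, deciding whether $N>1$ is NP-hard. This holds when one stratum has a single case and the other a single control.*

## 5 Conclusions

With a fixed number of well populated strata, the testable itemsets can be found in time polynomial in the input and the correction factor. Under SETH, the best exponent of $N$ for a binary covariate is exactly $1+\ln4$. For an unrestricted number of strata, the problem is quasi-polynomial, and this is optimal under ETH.

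These are worst-case results, and we have not compared runtimes experimentally. They concern the search space of all itemsets, and we have not treated the variant that counts only closed itemsets. For $K\ge3$ with arbitrary class ratios, we have located the exponent only between $1+\ln4$ and $1+\ln9$.

## Appendix: Proofs

### A.1 Upper bounds

**Proof of Proposition 1.** Let $L^i=a^i_{\max}-a^i_{\min}$. This is the smallest of the four margins $x^i$, $n^i-x^i$, $n_1^i$, $n_0^i$. Put $L=\sum_iL^i$. Since $U_++U_-=L$, we have $\max(U_+,U_-)\ge L/2$.

The $i$-th term of $V$ is the product of the four margins divided by $(n^i)^3$. One complementary pair of margins has product at most $L^in^i$, and the other has product at most $(n^i)^2/4$. Hence $V\le L/4$. If $L>0$ then $V>0$ and $T^{\max}\ge L$. The case $L=0$ is trivial. ∎

**Proof of Proposition 2.** Note that $n^i\ge4\tau>4\ell$.

(a) If some $y^i$ exceeds $\min(n_1^i,n_0^i)$, Proposition 1 gives $T^{\max}\ge2\tau$. Otherwise it gives $T^{\max}\ge Y$. So an untestable pattern has $Y\le\ell$. No pattern is both sparse and dense in one stratum.

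(b) The union has $x^i\ge n^i-2\ell>\ell$, so it is not sparse. By (a), it is dense.

(c) Put $q^i=1-\gamma^i$ in sparse strata and $q^i=\gamma^i$ in dense strata. Then

$$U_+=\sum_iq^iy^i,\qquad U_-=\sum_i(1-q^i)y^i,\qquad V=\sum_iq^i(1-q^i)y^i\Big(1-\frac{y^i}{n^i}\Big).$$

The function $g=\max(U_+,U_-)^2-\tau V$ is convex on $[0,\ell]^K$, and $g(0)=0$. A pattern is untestable exactly when $y=0$ or $g(y)<0$, and these points form a convex set. (This is a joint version of the coordinatewise Lemma 1 of [4]. Convexity was used for $\chi^2$ pruning in [8].)

(d) For $K=1$ we have $U_+^2/V=q^1y^1/((1-q^1)(1-y^1/n^1))$, which increases with $y^1$.

Now let all $q^i$ lie in $[2/5,3/5]$. Since $y^i/n^i\le1/4$, we have $V\ge\frac25\cdot\frac34U_+$. For $y\ne0$, the derivative of $U_+^2/V$ in $y^i$ has the sign of

$$2V-U_+(1-q^i)(1-2y^i/n^i)\ \ge\ \tfrac35U_+-\tfrac35U_+=0 .$$

In both cases, replacing each $q^i$ by $1-q^i$ gives the same conclusion for $U_-$. ∎

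**Proof of Theorem 1.** Every inspected pattern lies between $S$ and $S\cup R$, so the answer True is always correct.

While the procedure runs, all patterns inspected so far are untestable. In line 9 we have $Z\cup\{e\}=Z\cup(S\cup\{e\})$. So by Proposition 2(b) and induction, $Z$ stays dense wherever $W$ is dense. As a superset of $W$, it stays sparse elsewhere. Thus $Z$ has the type of $W$.

*Correctness of False.* Suppose the answer is False although some extension $S^*$ is testable. By line 1, $S$ and all $S\cup\{e\}$ with $e\in R$ are untestable, so each has a type. For each stratum, choose an item $e\in S^*\setminus S$ with $S\cup\{e\}$ sparse there, if one exists. Let $W$ be $S$ together with the chosen items. No such item exists for a stratum in which $W$ is dense, so $S^*\setminus S\subseteq R_W$.

Let $A^*$ be the transactions of $A$ that contain $S^*$. Let $C^*$ be the transactions of $B$ that do not. For $A'\subseteq A^*$, write $Z(A')$ for the final value of $Z$. Then

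$$W\subseteq S^*\subseteq Z(A'),$$

so $S^*$ has the type of $W$, and $C^*\subseteq C$. Write $P(A')$ for the pattern of line 12 with $C'=C^*$. It lies between $S^*$ and $Z(A')$. By construction:

- in the sparse strata, $Z(A^*)$ and $P(A^*)$ occur in the same transactions as $S^*$;
- in the dense strata, every $P(A')$ occurs in the same transactions as $S^*$.

Without shortcuts, $P(A^*)$ is inspected and has the frequencies of $S^*$. This is a contradiction.

If all $\gamma^i\in[2/5,3/5]$, then $y(Z(A^*))\ge y(S^*)$ in every coordinate. So $Z(A^*)$ is testable by Proposition 2(d), again a contradiction. The same argument applies if $K=1$ and $W$ is dense, as then $A^*=\emptyset$. If $K=1$ and $W$ is sparse, then $y(W)\ge y(S^*)$, so $W$ itself is testable.

It remains to treat the shortcut for $K=2$. The patterns $W$, $Z(A^*)$ and $P(\emptyset)$ are all inspected. If both strata are sparse, $Z(A^*)$ has the frequencies of $S^*$. If both are dense, $P(\emptyset)$ does. Otherwise, say stratum 1 is sparse and stratum 2 is dense. The vectors $y$ of the three patterns then differ from $y(S^*)$ by

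$$(a,-b),\qquad(0,b'),\qquad(-a',0),\qquad\text{with } a,b,a',b'\ge0 .$$

Here $a',b'>0$, since $S^*$ is testable and the other patterns are not. Now

$$(a,-b)+\tfrac{b}{b'}(0,b')+\tfrac{a}{a'}(-a',0)=0.$$

So $y(S^*)$ lies in the convex hull of the three vectors, contradicting Proposition 2(c).

*Runtime.* There are at most $(m+1)^K$ sets $W$. Proposition 2(a) gives $|A|\le\ell$ and $|A'|+|C|\le Y(Z)\le\ell$. So the number of pairs $(A',C')$ for one $W$ is at most

$$\sum_{A'\subseteq A}2^{\ell-|A'|}=2^\ell(3/2)^{|A|}\le3^\ell .$$

With the second or third shortcut, each $W$ needs $O(m2^\ell)$ inspections. With the first, it needs $O(m)$. By (1), $2^\ell=O(N^{\ln4})$ and $3^\ell=O(N^{\ln9})$. Multiplying by the $O(Nm^2)$ extension tests proves the theorem. ∎

**Proof of Theorem 2.** Put $r=\lceil\tau/(2\rho)\rceil=O(\log2N)$. It suffices to perform one extension test in time $|\mathcal D|^{O(r)}$.

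In each stratum, $\min(y^i,n_1^i,n_0^i)\ge\min(2\rho y^i,2\tau)$. By Proposition 1, every pattern with $Y\ge r$ is therefore testable. The test has two phases, and both inspect only extensions of $S$ within $S\cup R$. Suppose that a testable extension $S^*$ exists.

*First phase.* Inspect all extensions of $S$ by at most $r$ items. If $Y(S^*)\ge r$, there are $r$ disjoint pairs of transactions, each within one stratum, such that exactly one member of each pair contains $S^*$. For each pair, add to $S$ an item of $S^*$ that the other member lacks. The resulting pattern still separates all $r$ pairs. It has $Y\ge r$, so this phase succeeds.

*Second phase.* A *profile* is a set $J$ of strata together with a nonempty proper subset $X^i$ of each stratum $i\in J$, such that

$$\sum_{i\in J}\min(|X^i|,n^i-|X^i|)<r.$$

A profile is described by fewer than $r$ transactions with one flag each, so there are at most $(2n+1)^r$ profiles.

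For each profile, let $Z$ consist of $S$ and the items of $R$ that lie in all transactions of all the $X^i$. Repeat the following step while it applies, as in unit propagation. If a stratum outside $J$ has a transaction containing $Z$ and a transaction lacking some $e\in Z\setminus S$, delete $e$ from $Z$. Finally, inspect $Z$.

If $Y(S^*)<r$, consider its own profile: $J=\{i:y^i>0\}$, and $X^i$ is the set of transactions of stratum $i$ containing $S^*$. Initially $S^*\subseteq Z$. If a transaction in a stratum outside $J$ contains $Z$, it contains $S^*$, and hence every transaction of that stratum does. So no item of $S^*$ is ever deleted.

At the end, $Z$ occurs exactly in $X^i$ for each $i\in J$. In every other stratum it occurs in all transactions or in none, and such strata contribute nothing to $U_\pm$ or $V$. Hence $T^{\max}(Z)=T^{\max}(S^*)$, and this phase succeeds. ∎

### A.2 Building balanced databases

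A *skeleton* specifies, for each stratum, one *default* transaction and a list of *special* transactions. The *score* of a pattern $S$ is the number of special transactions that disagree with the default of their stratum on whether they contain $S$.

For a large integer $s$, let $k_s$ be the largest $k$ with $\tau_k\le s$. Standard Gaussian tail estimates give

$$s-\tfrac12<\tau_{k_s}\le s,\qquad\ln k_s=s/2+O(\log s). \tag{2}$$

In particular, $k_s<2^s$.

**Lemma 1.** *A skeleton can be completed in polynomial time to a balanced, well populated database with the following property. For all $s$ above a constant depending only on $\alpha$, we have $N>k_s$ if and only if more than $k_s$ patterns have score at least $s$.*

*Proof.* Let there be $b\ge1$ special transactions, and put $c=\max(3b^2,\lceil2\tau_{2^{m+1}}\rceil)$. Fill each stratum to size $2c$ with copies of its default, and label half of its transactions as cases. The database is well populated because $N\le2^m$. The defaults form a majority in each stratum, so the score equals $Y$.

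We have $U_\pm=Y/2$ and $V=\frac14\sum_iy^i(1-y^i/(2c))$. Therefore

$$Y\le T^{\max}\le\frac{Y}{1-Y/(2c)}\le Y+\frac15 .$$

By (2), a pattern is testable at $\tau_{k_s}$ exactly when $Y\ge s$. ∎

We may assume that the time bounds in Theorems 3 and 4 are nondecreasing in $N$. An algorithm meeting such a bound decides whether $N>k_s$ within the time allowed for $N=k_s$: if it has not stopped by then, $N>k_s$.

### A.3 Proof of Theorem 3

It suffices to treat $K=2$, since we can add strata without special transactions. Let $\varphi$ be a $d$-CNF formula on $v$ variables, with $d$ fixed and $v$ large. Put $\theta=1/(1+\ln4)$, fix a small $\eta\in(0,\theta)$, and let $h=\lceil\log_2v\rceil$.

**Blocks.** Call $v_{\rm out}=\lfloor(\theta-\eta)v\rfloor$ of the variables *outer* and the other $v_{\rm in}$ *inner*. Split each kind into $h^2$ *blocks* of nearly equal size. Group the outer blocks into $h$ *segments* of $h$ blocks each.

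Let $\Omega$ be the set of pairs consisting of a segment and an assignment to its variables. Then $|\Omega|\le h2^{v_{\rm out}/h+h}$, so

$$|\Omega|^{h+1}\le2^{v_{\rm out}+o(v)}. \tag{3}$$

A *window* is a set of $d$ blocks. There are $G=\binom{2h^2}{d}=o(v)$ windows, and every clause lies within one. A *local solution* $(Q,\beta)$ is a window $Q$ with an assignment $\beta$ to its variables that satisfies all clauses within $Q$. The number of local solutions is at most $t/v$, where $t=vG2^{d\lceil v/h^2\rceil}$.

**Lemma 2.** *In time $2^{v_{\rm out}+o(v)}$ one can construct $t$ indexed families of subsets of $\Omega$, called filters, with $2^{o(v)}$ filters in total, such that:*

*(i) every $h$-element subset of $\Omega$ is contained in a filter of each family;*

*(ii) at most $6|\Omega|^{h+1}$ subcollections of all the filters have more than $h$ common elements.*

*Proof.* Put $p=1/(tv)$ and give each family $vp^{-h}$ filters. The total number of filters is $p^{-h-1}=2^{o(v)}$. Place each element in each filter independently with probability $p$.

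Let $\Delta_1$ count the pairs of a family and an $h$-set that violate (i). Let

$$\Delta_2=\sum_{H\subseteq\Omega,\ |H|=h+1}2^{\#\{\text{filters containing }H\}},$$

which bounds the number of subcollections in (ii). For large $v$,

$$\mathbb E\Delta_1\le t|\Omega|^he^{-v}<\tfrac12,\qquad\mathbb E\Delta_2\le|\Omega|^{h+1}(1+p^{h+1})^{p^{-h-1}}\le e|\Omega|^{h+1}.$$

So $\Delta=\Delta_1+\Delta_2/(6|\Omega|^{h+1})$ has mean below 1. Any outcome with $\Delta<1$ satisfies (i) and (ii).

We find such an outcome by the method of conditional expectations, fixing the $2^{o(v)}$ random choices in turn. By (3), $\Delta$ has at most $2^{v_{\rm out}+o(v)}$ summands. Each summand is a product with one factor per filter, so its conditional expectation can be computed exactly in time $2^{o(v)}$. ∎

**The skeleton.** Give each local solution $v$ families of its own. The items are the triples $(Q,\beta,F)$, where $F$ runs through the filters given to $(Q,\beta)$. Filters with different indices give different items.

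Let $w$ be the least integer with $\binom{2w}{w}\ge2^{\lceil v_{\rm in}/h^2\rceil}$. Then $2wh^2=v_{\rm in}+o(v)$. Encode the assignments of each inner block by distinct $w$-element subsets of $\{1,\dots,2w\}$, a device also used in [11].

In stratum 1 the default is empty, and there are two kinds of special transactions.

- For each inner block $j$ and each $a\in\{1,\dots,2w\}$ there is one transaction. It lacks exactly the items with $j\in Q$ for which the code of $\beta$ on block $j$ omits $a$.
- For each $\omega\in\Omega$ there is one *outer* transaction. It contains exactly the items for which $\omega\in F$ and $\beta$ agrees with $\omega$ on their common variables.

In stratum 2 the default contains all items, and there are again two kinds.

- For each inner block $j$ there are $w$ transactions that lack exactly the items with $j\in Q$.
- For each window there is one transaction that lacks exactly the items with that window.

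The completed database has size $2^{o(v)}$. Put

$$s=h+2wh^2+G=v_{\rm in}+o(v).$$

By (2) and the identity $1-\theta=\theta\ln4$,

$$\log_2k_s=\frac{v_{\rm in}}{\ln4}+o(v)=\Big(\theta+\frac{\eta}{\ln4}\Big)v+o(v). \tag{4}$$

**Scores.** The empty pattern has score 0. Let $S$ be nonempty, and consider what an inner block $j$ contributes in the two strata.

- If no item of $S$ involves $j$, it contributes $2w+0$.
- If some items involve $j$ and they all agree on it, it contributes $w+w$.
- If two items disagree on $j$, it contributes less than $2w$, because distinct codes share fewer than $w$ elements.

The rest of the score is the number of windows represented in $S$, plus the number of outer transactions containing $S$.

**Lemma 3.** *For large $v$, the formula $\varphi$ is satisfiable if and only if $N>k_s$.*

*Proof.* Take a satisfying assignment. Its restrictions to the segments form an $h$-set $H\subseteq\Omega$. Its restriction $\beta$ to any window $Q$ is a local solution. By Lemma 2(i), we can select for each window $v$ items $(Q,\beta,F)$ with $F\supseteq H$. Any set of selected items that represents all windows has score at least $s$. There are at least $2^v-1>k_s$ such sets, so $N>k_s$ by Lemma 1.

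Now let $\varphi$ be unsatisfiable, and let $S$ have score at least $s$. We claim that more than $h$ outer transactions contain $S$.

If not, every part of the score must be at its maximum. So exactly $h$ outer transactions contain $S$, the items of $S$ agree on every inner block, and all windows are represented. Every outer variable is then assigned by some item of $S$. Hence at most one outer transaction per segment contains $S$, and therefore exactly one does. These transactions define an outer assignment with which all items of $S$ agree. Together with the common inner assignment, it extends a local solution of every window. It thus satisfies $\varphi$, a contradiction.

So the filters of $S$ have more than $h$ common elements. By Lemma 2(ii), (3) and (4), there are at most $2^{(\theta-\eta)v+o(v)}\le k_s$ such patterns. Lemma 1 gives $N\le k_s$. ∎

Suppose that $N$ can be computed in time $N^{1/\theta-\varepsilon}|\mathcal D|^{O(1)}$, where we may assume $\varepsilon<1$. Then $d$-SAT can be decided in time

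$$2^{\theta v+o(v)}+2^{(\theta+\eta/\ln4)(1/\theta-\varepsilon)v+o(v)}.$$

For $\eta$ small enough, depending only on $\varepsilon$, this is $O(2^{(1-\varepsilon\theta/2)v})$ for every $d$. This contradicts SETH. ∎

### A.4 Proof of Theorem 4

We use two published results on graphs $\Gamma$. Both hold equally for independent sets, by complementation.

- Under ETH, the existence of a clique of size $r$ cannot be decided in time $f(r)|\Gamma|^{o(r)}$ [12].
- Unless $\mathrm{FPT}=\mathrm W[1]$, for no constant $c\ge1$ can clique number at least $r$ be distinguished from clique number below $r/c$ in time $f(r)|\Gamma|^{O(1)}$ [13].

Bounded values of the parameter are handled by brute force. A *free item* is one that lies in all transactions, so it never changes a score. If a skeleton has at least $s$ free items, Lemma 1 and $k_s<2^s$ give

$$N>k_s\iff\text{some pattern has score at least }s. \tag{5}$$

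(a) Given $\Gamma$ and $r$, put $s=r+\binom r2$. Take $s$ free items. Take also an item $(j,j',u,u')$ for all $1\le j<j'\le r$ and every ordered edge $(u,u')$. We say that this item assigns $u$ to $j$ and $u'$ to $j'$.

In stratum $j\le r$, the default contains the items that assign nothing to $j$. For each vertex $u$, one special transaction contains these items and those that assign $u$ to $j$. This stratum contributes 1 if the pattern assigns exactly one vertex to $j$, and 0 otherwise.

In stratum $r+1$, the default contains all items. For each pair $j<j'$, one special transaction lacks exactly the items of that pair. This stratum contributes the number of pairs represented.

Hence score $s$ is reached exactly when $\Gamma$ has an $r$-clique. Since $K=r+1$ and $k_s$ depends only on $r$, the claim follows from (5) and [12].

(b) Take one item and one stratum for each vertex $u$ of $\Gamma$, and add $s$ free items. The default of stratum $u$ lacks exactly $u$ and its neighbours. Its one special transaction lacks exactly the neighbours of $u$.

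The score of $S$ is the number of vertices in $S$ with no neighbour in $S$. Its maximum is the independence number of $\Gamma$. Since $\log k_s=O(s)$, the claim follows from (5) and [12].

(c) We may take $\lambda$ to be a positive integer. Use the skeleton of (b) with $2\lambda s$ free items. If the independence number is below $s$, then $N\le k_s$, so the algorithm returns a number at most $k_s^\lambda$ within time $f(k_s)|\mathcal D|^{O(1)}$. If it is at least $2\lambda s$, then $N>k_{2\lambda s}>k_s^\lambda$ for large $s$, so the algorithm never returns such a number. This distinguishes the two cases, contradicting [13]. ∎

### A.5 Proof of Theorem 5

We reduce from Vertex Cover. Let the graph have at least one edge, and let $q$, which we may assume large, be its number of vertices plus edges. Let $\kappa\le q$ be the budget. The items are the vertices and one extra item.

Put $c=q^3$ and

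$$H(\sigma)=\frac{2(2-\sigma)}{(1-1/c)\,\sigma},\qquad\sigma^*=\frac4{2+(1-1/c)\tau_1}.$$

Then $H(\sigma^*)=\tau_1$ and $\sigma^*\approx0.68$. Choose an integer $b$ with

$$2b+4\kappa+1\le c\sigma^*<2b+4\kappa+3 .$$

Both strata have $c$ transactions.

- Stratum 1 has one case. For each edge, four transactions lack exactly its endpoints. Another $b$ contain all items, and the rest are empty.
- Stratum 2 has one control. For each vertex, four transactions lack exactly that vertex. Another $b$ are empty, and the rest contain all items.

For a nonempty pattern $S$, let $z$ be its number of vertices plus the number of edges it leaves uncovered. The minimum of $z$ is the size of a smallest vertex cover. Put $f=x^1/c$, $g=1-x^2/c$ and $\sigma=f+g$. Then

$$\sigma=\frac{2b+4z}{c}=\sigma^*+O(q/c),\qquad|f-g|\le\frac{4q}{c}.$$

Direct substitution gives $U_+=2-\sigma>\sigma=U_-$ and

$$V=\tfrac12(1-1/c)\big(\sigma(2-\sigma)-(f-g)^2\big).$$

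Therefore $H(\sigma)\le T^{\max}(S)\le H(\sigma)+O(q^2/c^2)$.

On $(0,1)$ we have $H'\le-4$. If $z\le\kappa$, then $\sigma<\sigma^*$, so $S$ is testable at $\tau_1$. If $z>\kappa$, then $\sigma>\sigma^*+1/c$, so

$$T^{\max}(S)\le\tau_1-4/c+O(q^2/c^2)<\tau_1.$$

Without a cover of size at most $\kappa$, nothing is testable and $N=1$. Such a cover gives two testable patterns, with and without the extra item, and then $N>1$. ∎
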